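# On finding exact hinge fits faster: worst-case and smoothed bounds in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the exact least-squares fit of a hinge function to $n$ points in $\mathbb R^m$, for fixed $m$ and with unit-cost real arithmetic. The method of Queiroz, Humes and Júdice (Comput. Oper. Res. 31 (2004) 101) solves $O(n^m)$ convex quadratic programs. It is shown here that $O(n^{m-1}+n\log n)$ arithmetic operations suffice for every sample. The main result concerns smoothed samples, which are arbitrary data of unit scale perturbed in every coordinate by independent Gaussian noise of standard deviation $\sigma\le1$. An algorithm that is exact on every input stops on such a sample, with probability at least $1-\delta$, after $n^{(m+2)/4}$ operations. A second algorithm uses only $n$ operations and returns an exact global optimum with probability at least $1-\delta$. Both counts omit a factor polynomial in $(\log n)/(\sigma\delta)$, of degree depending on $m$.

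**Scope and purpose**

Hinge fitting is a basic nonconvex step in piecewise linear regression. The known guarantees of global optimality come from listing all the ways in which a hyperplane can split the sample. This work shows that noise in the data makes most of that list unnecessary, even when no hinge describes the data well. The contribution is theoretical.

*MSC:* 62J02; 90C26; 68Q25

*Keywords:* Hinge functions; Least squares; Global optimization; Smoothed analysis

## 1. Introduction

A hinge function is the maximum of two affine functions. Breiman [1] used hinges as building blocks for regression and fitted them by an alternating procedure, which Pucar and Sjöberg [2] stabilized by damping. These are local methods. Ghosh et al. [3] give statistical guarantees for alternating minimization when the data come from a max-affine model. Their guarantees concern the estimation error rather than the global minimum of the fitting error.

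Queiroz, Humes and Júdice [4, Proposition 7] compute a global optimum for $n$ points in $\mathbb R^m$ by branching over the partitions of the sample induced by hyperplanes. They bound their tree by $O(n^m)$ nodes, each requiring convex quadratic programs with $\Theta(n)$ constraints. Since the regressors lie in $\mathbb R^{m-1}$, their argument in fact gives $O(n^{m-1})$ nodes.

Later exact methods for rectified linear units (ReLUs) use the same enumeration [5]. For one unit, that is, a hinge with one piece fixed at zero, Myrisiotis [6] reduces the count when the error budget is small, but the general bound remains $O(n^{m-1})$ quadratic programs. That problem is W[1]-hard with respect to the dimension [7]. The case of a single regressor is treated in [8,9]. To the author's knowledge, no substantially smaller exponent has been obtained for exact hinge fitting in general dimension, even for random data.

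This paper proves three bounds for the euclidean error, for fixed $m$ and unit-cost arithmetic. The last two use the smoothed model of Spielman and Teng [10], in which arbitrary data of unit scale receive Gaussian noise of standard deviation $\sigma\le 1$ in all coordinates. They omit a factor $((\log n)/(\sigma\delta))^{c(m)}$.

1. Every sample can be fitted exactly in $O(n^{m-1}+n\log n)$ operations in total (Theorem 4).
2. An algorithm that is exact on every sample needs $n^{(m+2)/4}$ operations on a smoothed sample, with probability at least $1-\delta$ (Theorem 7(a)).
3. An algorithm that uses $n$ operations returns an exact optimum of a smoothed sample with probability at least $1-\delta$ (Theorem 7(b)).

The second bound keeps the unconditional correctness of [4] and divides the exponent by about four for large $m$. The third removes the dimension from the exponent of $n$. Neither assumes any signal in the responses, which may be pure noise.

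The first bound combines Hudson's observation [8], that an optimal fit solves an equality-constrained least-squares problem, with the construction of hyperplane arrangements in [11]. The other two follow the pattern of optimistic optimization [12,13], which subdivides the domain and counts nearly optimal cells. The main new ingredient is that the quality of a hinge falls off, away from the best one, at least like the $3/2$ power of the distance (Proposition 14). This is a relative of the winner gap of Beier and Vöcking [14]. Its proof translates optimality cones, a device also used by Friedlander [15] for 0/1 polytopes. The use of log-Lipschitz densities is familiar from [16].

Section 2 formulates the problem, and Section 3 proves the worst-case bound. Section 4 describes the subdivision method and states the main theorem. Section 5 collects properties of smoothed samples, and Section 6 bounds the branching tree. Section 7 discusses limitations.

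## 2. The Hinge Fitting problem

Fix $m\ge2$ and put $d=m-1$. Given $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, let $A$ and $W$ be the matrices with rows $A_i=(a_i^t,1)$ and $W_i=(A_i,b_i)$. Write $t_+=\max\{t,0\}$, componentwise for vectors. Since $\max\{Ax,Ay\}=Ay+(Az)_+$ for $z=x-y$, the problem is

$$\text{(HF)}\qquad \min_{y,z\in\mathbb R^m}F(y,z),\qquad F(y,z)=\|Ay+(Az)_+-b\|^2 .$$

The minimum is attained [4, Lemma 2]. An *operation* is an addition, subtraction, multiplication, division or comparison of reals. Constants may depend on $m$.

It is assumed that $A$ has rank $m$. Otherwise one passes in $O(n)$ operations to the affine hull of the $a_i$, which lowers the dimension. Put

$$G=A^tA,\qquad \beta=G^{-1}A^tb,\qquad \Pi=I-AG^{-1}A^t .$$

The best affine fit is $(\beta,0)$, with value $\|\Pi b\|^2$.

### 2.1. An optimal solution determined by its signs

Let $P(z)=\{i\mid A_iz>0\}$ and $Z(z)=\{i\mid A_iz=0\}$. For index sets $P$ and $Z$ consider

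$$(\mathrm{LS}_{PZ})\qquad \min\ \sum_{i=1}^n\big(A_iy+\mathbf 1\{i\in P\}A_iz-b_i\big)^2\quad\text{s.t.}\quad A_Zz=0 .$$

Throughout, $(y^*,z^*)$ is an optimal solution of (HF) for which $|Z(z^*)|$ is largest.

**Lemma 1.** *The pair $(y^*,z^*)$ is the only solution of $(\mathrm{LS}_{PZ})$ with $P=P(z^*)$ and $Z=Z(z^*)$.*

**Proof.** At feasible points near $(y^*,z^*)$ the objective equals $F$. The pair is therefore a local minimum, and by convexity a global one.

If there were another solution, the residual vector would be constant along a feasible line $(y^*,z^*)+t(y',z')$. Since $A$ has full rank, $z'\neq0$, and so $A_iz'\ne0$ for some $i\notin Z$. Take $t$ of least modulus such that $A_i(z^*+tz')=0$ for some $i\notin Z$. The objective still equals $F$ at this point. This gives an optimal solution of (HF) with more zeros, a contradiction. □

### 2.2. Directions and scores

Write $z=(\bar z,z_m)$ with $\bar z\in\mathbb R^d$. For a positive $B\ge\max_i\|a_i\|_1$ let

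$$\mathcal Z=\{z\mid \|\bar z\|_\infty=1,\ |z_m|\le B\}.$$

This is a union of $2d$ boxes of dimension $d$, in each of which one coordinate of $\bar z$ is fixed at $1$ or $-1$. Whenever $\Pi(Az)_+\ne0$, define

$$u(z)=\frac{\Pi(Az)_+}{\|\Pi(Az)_+\|},\qquad \Phi(z)=b^tu(z),$$

and call $\Phi(z)$ the *score* of $z$.

**Lemma 2.** *If $z^*\neq0$, then $z^\circ=z^*/\|\bar z^*\|_\infty$ is well defined, belongs to $\mathcal Z$ and maximizes $\Phi$.*

**Proof.** By the choice of $z^*$, the pair $(\beta,0)$ is not optimal. Hence $F(y^*,z^*)<\|\Pi b\|^2$ and $\Pi(Az^*)_+\ne0$. In particular $Az^*$ has entries of both signs, which gives $|z^*_m|<B\|\bar z^*\|_\infty$. Eliminating the linear variables, as in [17], yields

$$\min_{y,\ t\ge0}F(y,tz)=\|\Pi b\|^2-(\Phi(z)_+)^2 .$$

Thus $\Phi(z^\circ)$ is positive and maximal. □

The score is a function of $z$ and of the *moment vector*

$$M(z)=\sum_{i=1}^n W_i^t\,(A_iz)_+\in\mathbb R^m\times\mathbb R .$$

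Indeed, expanding $\Pi$ gives

$$\Phi(z)=\Psi(z;M(z)),\qquad \Psi(z;p,q)=\frac{q-\beta^tp}{\sqrt{z^tp-p^tG^{-1}p}}, \tag{1}$$

and the radicand at $(p,q)=M(z)$ is $\|\Pi(Az)_+\|^2$.

## 3. Enumeration of faces

Let $Q$ be a $d$-dimensional box inside one of the boxes of $\mathcal Z$. Define

$$C(Q)=\{i\mid A_iz=0\text{ for some }z\in Q\},\qquad n_Q=|C(Q)|,$$

and let $S(Q)$ be the sum of $W_i^tW_i$ over the indices with $A_iz>0$ throughout $Q$.

**Proposition 3.** *Given $W^tW$, $C(Q)$ and $S(Q)$, one can compute in $O(1+n_Q^d+n_Q\log(1+n_Q))$ operations a list of pairs $(y,z)$, together with their values $F(y,z)$, that contains $(y^*,z^*)$ whenever $z^*\ne0$ and $z^\circ\in Q$.*

**Proof.** In the affine hull of $Q$, form the arrangement of the hyperplanes $A_iz=0$, $i\in C(Q)$. Its incidence graph has $O(1+n_Q^d)$ nodes and arcs. It can be built within the stated bound, without any assumption of general position, together with a point $z_f$ in each relatively open face $f$. This is the result of [11] for $d\ge2$, and follows by sorting for $d=1$.

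Let $Z_f$ contain the indices of $C(Q)$ that vanish on $f$. Let $P_f$ contain the indices of $C(Q)$ that are positive on $f$, together with those positive throughout $Q$. Put

$$T_f=\sum_{i\in Z_f}A_i^tA_i,\qquad S_f=\sum_{i\in P_f}W_i^tW_i .$$

Each hyperplane contains $O(n_Q^{d-1})$ faces and incidences. Traversing them for every index yields all $Z_f$ and $T_f$, and shows that $\sum_f|Z_f|=O(n_Q^d)$.

If $f'$ is a facet of $f$, then $S_f-S_{f'}$ is the sum of $W_i^tW_i$ over the $i\in Z_{f'}$ with $A_iz_f>0$. Compute $S_f$ directly for one cell, and reach the other cells through the $(d-1)$-faces, each of which borders two cells. Then reach each remaining face from one face above it. This takes $O(1+n_Q^d)$ operations.

The matrices $W^tW$, $S_f$ and $T_f$ determine $(\mathrm{LS}_{P_fZ_f})$, whose constraint is $T_fz=0$. A solution $(y,z)$ and its value therefore cost $O(1)$ operations. Keep the solution if $\bar z\ne0$ and $\tilde z=z/\|\bar z\|_\infty$ lies in $Q\cap f$. In that case its value is $F(y,z)$.

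If $\tilde z\in Q$, then $\tilde z$ lies in the affine hull of $f$. It lies in $f$ exactly when $z_f^tT_{f'}\tilde z>0$ for all facets $f'$ of $f$, because this linear form vanishes on $f'$ and is positive at $z_f$. The test costs $O(1)$ per node and arc. By Lemma 1, the face containing $z^\circ$ contributes $(y^*,z^*)$. □

**Theorem 4.** *For fixed $m$, a global optimum of (HF) can be computed for every sample in $O(n^{m-1}+n\log n)$ operations.*

**Proof.** Apply Proposition 3 to the $2d$ boxes of $\mathcal Z$, add the pair $(\beta,0)$, and return the best pair. Correctness follows from Lemma 2. □

## 4. A subdivision method for (HF)

The method of this section discards most of $\mathcal Z$ before applying Proposition 3. It is analyzed on the following inputs.

**Definition 5.** Let $0<\sigma\le1$. A *$\sigma$-smoothed sample* is given by $(a_i,b_i)=(a_i^0,b_i^0)+\sigma g_i$. The centers are arbitrary fixed points with $\|a_i^0\|\le1$ and $|b_i^0|\le1$, and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^m$.

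Given $n\ge2$, $\sigma$ and $0<\delta\le1/2$, set

$$L=\Big\lceil\frac{\log_2n}{\sigma\delta}\Big\rceil,\qquad B=L .$$

The method uses positive integers $c_0,c_1,c_2,n_0$ that depend only on $m$ and are fixed in Sections 5 and 6. Tile $\mathcal Z$ by cubes of side $\rho_0=L^{-c_0}$, called *roots*. Below, $Q$ is a cube of side $\rho$ and center $z_Q$, obtained from a root by repeated halving.

**Definition 6.** A *model* on $Q$ is a polynomial map $M_Q:Q\to\mathbb R^{m+1}$ with a tolerance $\eta_Q\ge0$. It is *valid* if $\|M-M_Q\|_\infty\le\eta_Q$ throughout $Q$. Its bounds are

$$\mathrm{UB}(Q)=\max_{z\in Q}\ \max_{\|e\|_\infty\le\eta_Q}\Psi(z;M_Q(z)+e),\qquad \mathrm{LB}(Q)=\max_{z\in Q}\ \min_{\|e\|_\infty\le\eta_Q}\Psi(z;M_Q(z)+e).$$

If the radicand in (1) is nonpositive for some such $z$ and $e$, the bounds are $+\infty$ and $-\infty$ instead.

Two models are used.

- The *linear model* is $\ell_Q(z)=\sum_{i\in P(z_Q)}W_i^tA_iz$, with $\eta_Q=L^2\rho\,n_Q$.
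- The *fitted model* is the coordinatewise least-squares fit to $M$, by polynomials of degree at most $D=2\lceil\log_2n\rceil$, on the grid $\Gamma_Q\subset Q$ of spacing $\rho/(2dD^2)$. Its tolerance is $\eta_Q=L^{c_1}\rho\,\lceil\sqrt{1+n_Q}\,\rceil$.

### 4.1. Subdivision algorithm for (HF)

**(0)** If $n<n_0$, or $L>n$, or $\|W_i\|_1>L$ for some $i$, use Theorem 4 and stop. Otherwise compute $W^tW$, take $(\beta,0)$ as the incumbent, perform steps (1)–(4) for each root $Q_0$, and return the incumbent.

**(1)** Set $\mathscr L\leftarrow\{Q_0\}$ and $\rho\leftarrow\rho_0$.

**(2)** If $\rho\le1/n$, or if $n_Q\le L^{c_2}$ for all $Q\in\mathscr L$, apply Proposition 3 to each $Q\in\mathscr L$, update the incumbent, and leave this root.

**(3)** Compute a model on each $Q\in\mathscr L$. Delete every $Q$ with $\mathrm{UB}(Q)<\max_{Q'\in\mathscr L}\mathrm{LB}(Q')$.

**(4)** Replace each remaining cube by its $2^d$ subcubes of half the side. Set $\rho\leftarrow\rho/2$ and go to step (2).

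The main result is the following.

**Theorem 7.** *For each fixed $m\ge2$ there is a constant $c$ with these properties.*

*(a) With linear models, the algorithm returns a global optimum of (HF) for every sample. On a $\sigma$-smoothed sample it uses $O(n^{(m+2)/4}L^c)$ operations with probability at least $1-\delta$. This remains true if the centers $b_i^0\in[-1,1]$ are measurable functions of $a_1,\dots,a_n$.*

*(b) With fitted models, on a $\sigma$-smoothed sample, with probability at least $1-\delta$ the algorithm returns a global optimum of (HF) within $O(nL^c)$ operations.*

The last statement of (a) covers the regression model $b_i=f(a_i)+\text{noise}$ for any measurable $f$ with $|f|\le1$. Running the algorithm of (a) in alternation with that of Theorem 4 preserves the worst-case bound. Interrupting the algorithm of (b) when its budget is spent makes its operation count unconditional. The theorem is proved at the end of Section 6.

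### 4.2. Soundness and cost of the bounds

**Lemma 8.** *Linear models are valid whenever step (3) is reached. If all the models used are valid, the algorithm returns a global optimum.*

**Proof.** One has

$$M(z)-\ell_Q(z)=\sum_iW_i^t\big[(A_iz)_+-\mathbf 1\{A_iz_Q>0\}A_iz\big]. \tag{2}$$

For $z\in Q$, the bracket vanishes unless $i\in C(Q)$, and it lies between $0$ and $|A_i(z-z_Q)|\le\rho\|A_i\|_1$. This proves the first claim.

A valid model with finite bounds satisfies $\mathrm{LB}(Q)\le\max_Q\Phi\le\mathrm{UB}(Q)$. If $z^*\ne0$, Lemma 2 shows that a cube containing $z^\circ$ is never deleted, so step (2) finds $(y^*,z^*)$. If $z^*=0$, the first incumbent is optimal. □

For a root, $C(Q)$ and $S(Q)$ cost $O(n)$ operations. For the subcubes of $Q$ they cost $O(1+n_Q)$. The linear model on $Q$ costs $O(1+n_Q)$, and the fitted model costs $nL^{O(1)}$.

The bounds UB and LB need only be compared, never evaluated. Each comparison is a first-order sentence over the reals with a bounded number of variables and polynomials, of degree $O(D)$. Such a sentence is decided exactly in $D^{O(1)}$ operations [18]. One pass through $\mathscr L$ finds the largest LB, and a second pass performs the deletions. This adds $L^{O(1)}$ operations per cube.

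## 5. The geometry of smoothed samples

From now on $n\ge n_0$ and $L\le n$, and $n_0$ is taken large enough for the estimates below. The notation $X\lesssim Y$ means $X\le L^cY$ for some $c$ depending only on $m$.

An event holds *with high probability* (w.h.p.) if it fails with probability smaller than any fixed power of $1/n$, uniformly in the centers, $\sigma$ and $\delta$. An intersection of $n^{O(1)}$ such events, with a common failure bound, again holds w.h.p. Since $L\ge\log_2n$, Gaussian tails give $\max_i\|W_i\|_1\le L$ w.h.p.

**Lemma 9.** *Let $X_i$ be a function of $W_i$ with $|X_i|\le H\|W_i\|_1^2$, and let $\nu\ge\sum_i\Pr(X_i\ne0,\ \|W_i\|_1\le L)$. Then w.h.p.*

$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\lesssim H(1+\sqrt\nu).$$

**Proof.** Replace $X_i$ by $X_i\mathbf 1\{\|W_i\|_1\le L\}$. W.h.p. no term changes, and by the Cauchy–Schwarz inequality the sum of the means changes by at most $H$. The new terms are independent, are bounded by $HL^2$, and have total variance at most $H^2L^4\nu$. By Bernstein's inequality, a deviation of $HL^4(1+\sqrt\nu)$ has probability at most $2e^{-L^2/4}$. □

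### 5.1. Points near the hinge

Let $\varphi$ and $N$ be the standard normal density and distribution function. Recall the bound

$$\varphi(\theta)\le(1+|\theta|)(1-N(\theta)). \tag{3}$$

For $z\in\mathcal Z$, the variable $A_iz$ is normal with mean $\mu_i(z)$, where $|\mu_i|\le2L$, and standard deviation $s(z)=\sigma\|\bar z\|\in[1/L,\sqrt d]$. Let $f_i(z,t)$ be its density at $t$, and put $\pi_i^+(z,t)=\Pr(A_iz>t)$ and $\pi_i^-(z,t)=\Pr(A_iz<t)$.

For $|t|\le1$, the quantity $(t-\mu_i)/s$ and its gradient in $(z,t)$ have size $\lesssim1$. By (3), $f_i\lesssim\pi_i^\pm$, and the logarithms of $f_i$ and $\pi_i^\pm$ have gradients of size $\lesssim1$. Hence a sufficiently small fixed power $\omega$ of $1/L$ has the following two properties.

- **(G1)** If $z,z'$ lie in one box of $\mathcal Z$, $\|z-z'\|_\infty\le\omega$ and $|t|,|t'|\le\omega$, then each of $f_i,\pi_i^+,\pi_i^-$ changes by a factor of at most $2$ between $(z,t)$ and $(z',t')$.
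- **(G2)** At complex points within $\ell_\infty$-distance $\omega$ of $\mathcal Z$, the function $s=\sigma(z_1^2+\dots+z_d^2)^{1/2}$ is holomorphic, $|s|\ge\sigma/2$, and $|\operatorname{Im}(\mu_i/s)|\le1$.

Fix $c_0$ so that $L\rho_0\le\omega/2$. For a root $Q_0$ with center $z_0$, define

$$\kappa=\sum_if_i(z_0,0),\qquad k=\min_\pm\sum_i\pi_i^\pm(z_0,0),\qquad I^\pm=\{i\mid \pm A_iz_0>\omega\}.$$

Thus $\kappa$ is the expected density of points at the hinge, and $k$ is the smaller of the expected numbers of points on its two sides. They satisfy $\kappa\lesssim k\le n$. If $\|A_i\|_1\le L$, then

$$\pm A_iz>\omega/2\qquad\text{for } i\in I^\pm,\ z\in Q_0. \tag{4}$$

Finally, let

$$X(z,z')=\sum_{i:\ (A_iz)(A_iz')<0}\min\{|A_iz|,|A_iz'|\}.$$

**Lemma 10.** *There is a fixed positive power $K$ of $L$ such that w.h.p. the following hold for all roots $Q_0$ and all $z,z'\in Q_0$.*

*(a) $\max_i\|A_i\|_1\le L$, and $|\{i: |A_iz|\le t\}|\lesssim1+\kappa t$ for $0<t\le\omega/2$.*

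*(b) If $\kappa\ge K$, then $\lambda_{\min}(G)\gtrsim n$, $\ \lambda_{\min}(A_{I^\pm}^tA_{I^\pm})\gtrsim k$, and $\min_\pm(n-|I^\pm|)\lesssim k$.*

*(c) If $r=\|z-z'\|_\infty$ satisfies $\kappa r\ge K$, then $X(z,z')\gtrsim\kappa r^2$.*

**Proof.** The statements involve only the $a_i$, so Lemma 9 may be applied with $b_i^0=0$. The exponents implicit below do not depend on $K$, which is chosen last. In each root take a net of mesh $\rho_0n^{-4}$. The nets have $n^{O(1)}$ points in total.

(a) For a net point $z$ and $t\in\{\omega j/n\mid 1\le j\le n\}$, the expected count is at most $4\kappa t$ by (G1), and Lemma 9 applies. A general slab is covered, on the sample, by one of these with $t$ increased by at most $2/n$. Since $\kappa/n\lesssim1$, the bound follows.

(b) Let $E_i$ be the event $i\in I^+$, the event $i\in I^-$, or the sure event, with the same choice for all $i$. Conditioning on $E_i$ affects only the component of $a_i$ along $\bar z_0$, which stays independent of the other components. By (3), its conditional mean and density have size $\lesssim1$. A real variable with density at most $h$ has variance at least $1/(12h^2)$. Thus, for every $x\in\mathbb R^m$,

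$$\mathbb E[(A_ix)^2\mid E_i]=\operatorname{Var}(a_i^t\bar x\mid E_i)+\big(x_m+\mathbb E[a_i\mid E_i]^t\bar x\big)^2\gtrsim\|x\|^2 .$$

Put $\nu=\sum_i\Pr(E_i)$. Then $\nu\ge k/2\gtrsim K$, and $\nu=n$ for the sure event. The mean of $\sum_i\mathbf 1\{E_i\}A_i^tA_i$ has least eigenvalue $\gtrsim\nu$. By Lemma 9 the entries deviate from their means by $\lesssim1+\sqrt\nu$. For large $K$ this proves the eigenvalue bounds. By (G1), one of the counts $n-|I^\pm|$ has mean at most $2k$, and Lemma 9 gives the last bound.

(c) First fix $z,z'$ with $\kappa r\ge K/2$. Write $z'=(1+\alpha)z+x$ with $\bar x\perp\bar z$, so that $|\alpha|\le\sqrt d\,r\le1/2$. In the coordinate $j$ that is fixed on $Q_0$, one has $|x_j|=|\alpha|$. Therefore $r=\|\alpha z+x\|_\infty\le(L+1)\|x\|_\infty$.

The normal variables $\xi=A_iz$ and $\zeta=A_ix$ are independent, with $\zeta$ possibly constant, and

$$|\mathbb E\zeta|+\sqrt{\operatorname{Var}\zeta}\ \ge\ \max\{|x_m|-\|\bar x\|,\ \sigma\|\bar x\|\}\ \gtrsim\ r .$$

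As $1-N(1)>1/7$, there is an $r'$, independent of $i$, with $r\lesssim r'\le r$ and $\Pr(|\zeta|\ge r')\ge1/7$.

Suppose that $|\zeta|\ge r'$, that $\xi$ has the opposite sign, and that $r'/6\le|\xi|\le r'/3$. Then $A_iz'=(1+\alpha)\xi+\zeta$ has the sign of $\zeta$ and modulus at least $r'/2$. So index $i$ contributes at least $r'/6$ to $X$. By (G1) this happens with probability $\gtrsim rf_i(z_0,0)$, and hence $\mathbb EX\gtrsim\kappa r^2$.

The $i$th term of $X$ is at most $r\|A_i\|_1$, and it vanishes unless $|A_iz|\le r\|A_i\|_1$. Lemma 9 with $H=r$ and $\nu=4L\kappa r$ bounds the deviation by $\lesssim r(1+\sqrt{\kappa r})$. For large $K$ this is at most $\mathbb EX/2$. This proves (c) for pairs of net points, with $K/2$ in place of $K$.

The $i$th term equals $\frac12(|A_iz|+|A_iz'|-|A_i(z+z')|)$. Moving $z$ and $z'$ to the net therefore changes $X$ by at most $n^{-3}$, and changes $r$ by at most $2n^{-4}$. These changes are negligible for large $K$, because $\kappa r\ge K$ implies $r\gtrsim K/n$ and $\kappa r^2\gtrsim K^2/n$. □

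Call $A$ *regular* if it satisfies (a)–(c), and call a root *dense* if $\kappa\ge K$. For regular $A$, every $i\in C(Q)$ has $|A_iz_Q|\le L\rho$. Hence

$$n_Q\lesssim1+\kappa\rho. \tag{5}$$

### 5.2. Sensitivity of the score

**Lemma 11.** *Let $A$ be regular and $Q_0$ a dense root. Then $k\lesssim\|\Pi(Az)_+\|^2\lesssim k$ on $Q_0$, and $u$ is continuous and injective on $Q_0$. If also $\|b\|_\infty\le L$, there is a fixed power $K'\ge1$ of $L$ such that, for $z\in Q_0$ and $\|e\|_\infty\le k/K'$, the radicand of $\Psi(z;M(z)+e)$ is positive and*

$$|\Psi(z;M(z)+e)-\Phi(z)|\lesssim\|e\|_\infty/\sqrt k .$$

**Proof.** By (4) and Lemma 10(b), every $y$ satisfies

$$\|(Az)_+-Ay\|^2\ge\|A_{I^+}(z-y)\|^2+\|A_{I^-}y\|^2\gtrsim k\|z\|^2\ge k .$$

This is the lower bound. Next, $\Pi(Az)_+=\Pi(-Az)_+$. One of the vectors $(\pm Az)_+$ has $\lesssim k$ nonzero entries, each at most $L^2$. This gives the upper bound.

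If $u(z)=u(z')$, then $(Az)_+-t(Az')_+=Ay$ for some $y$ and some $t>0$. The rows in $I^-$ give $y=0$, the rows in $I^+$ give $z=tz'$, and the fixed coordinate gives $t=1$.

Write $M(z)=(p,q)$. Since $\lambda_{\min}(G)\gtrsim n$, the quantities $\|\beta\|$, $\|G^{-1}p\|$ and $\|\Pi b\|_\infty$ are all $\lesssim1$. The numerator in (1) equals $(\Pi b)^t(\pm Az)_+$ for either sign, so its modulus is $\lesssim k$. Adding $e$, with $\|e\|_\infty\le n$, changes both the numerator and the radicand by $\lesssim\|e\|_\infty$. For large $K'$ the radicand keeps at least half its value. The quotient then changes by $\lesssim\|e\|_\infty(k^{-1/2}+k\cdot k^{-3/2})$. □

### 5.3. Validity of the fitted models

The next lemma fixes $c_1$. It is the only result used for Theorem 7 that needs the centers $b_i^0$ to be fixed in advance.

**Lemma 12.** *If $c_1$ is large enough, then w.h.p. the fitted model is valid on every cube of side $\rho>1/n$ that can arise in the algorithm.*

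**Proof.** There are $n^{O(1)}$ such cubes, so it suffices to treat one, say $Q\subseteq Q_0$. With $R=M-\ell_Q$, write

$$M=\mathbb EM+(\ell_Q-\mathbb E\ell_Q)+(R-\mathbb ER).$$

The middle term is linear in $z$. For the first term, Gaussian integration by parts gives

$$\mathbb EM(z)=\sum_i\Big[\big(\mu_iN(\mu_i/s)+s\varphi(\mu_i/s)\big)\,\mathbb EW_i^t+\sigma^2N(\mu_i/s)\,(\bar z^t,0,0)^t\Big].$$

The entire functions $\varphi$ and $N$ are bounded on the strip $|\operatorname{Im}\theta|\le1$. By (G2), for $z\in Q_0$ the map $t\mapsto\mathbb EM(z_0+t(z-z_0))$ is holomorphic and of size $\lesssim n$ on the disc $|t|\le2$. By Cauchy's estimates, the Taylor polynomial of $\mathbb EM$ of degree $D$ at $z_0$ has error $\lesssim n2^{-D}\le1/n<\rho$ on $Q_0$.

For the last term, let $\nu=\mathbb En_Q$. By (2) and Lemma 9, w.h.p. $\|R-\mathbb ER\|_\infty\lesssim\rho(1+\sqrt\nu)$ on a net of $Q$ of mesh $\rho/n$. W.h.p. $R$ and $\mathbb ER$ have Lipschitz constants $\lesssim n$, so the bound extends to $Q$. Lemma 9 also gives $|n_Q-\nu|\lesssim1+\sqrt\nu$, whence $\nu\lesssim1+n_Q$.

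Consequently there is a polynomial map $\widetilde M$ of degree at most $D$ with

$$\Delta:=\sup_Q\|M-\widetilde M\|_\infty\lesssim\rho\sqrt{1+n_Q}.$$

By Markov's inequality for derivatives, a polynomial $h$ of degree at most $D$ satisfies $|\partial_jh|\le(2D^2/\rho)\sup_Q|h|$ on $Q$. The spacing of the grid then gives $\sup_Q|h|\le2\max_{\Gamma_Q}|h|$. In particular, the least-squares fit is unique.

That fit is an orthogonal projection on $\mathbb R^{\Gamma_Q}$, and it maps $M-\widetilde M$ to $M_Q-\widetilde M$. Therefore

$$\sup_Q\|M-M_Q\|_\infty\le\big(1+2|\Gamma_Q|^{1/2}\big)\Delta\lesssim\rho\sqrt{1+n_Q}.\qquad\square$$

## 6. The size of the branching tree

### 6.1. Growth of the score gap

The first lemma shows that the maximizer of a perturbed linear objective usually wins by a margin of any prescribed shape.

**Lemma 13.** *Let $U\subset\mathbb R^n$ be compact and nonempty, and let $V$ be a finite set of vectors of norm at most $1$. Let $v:U\to V$ be a Borel map with $v(u)^t(u-u')\ge0$ for all $u,u'\in U$. Let $b=b^0+\sigma g$, with $b^0$ fixed and $g$ standard Gaussian, and let $\gamma>0$. With probability at least $1-\gamma\sqrt{2\ln|V|}-\gamma^2/2$, the function $b^tu$ has a unique maximizer $\hat u$ on $U$, and*

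$$b^t(\hat u-u)\ge\gamma\sigma\,v(\hat u)^t(\hat u-u)\qquad\text{for all }u\in U. \tag{6}$$

**Proof.** The support function of $U$ is differentiable almost everywhere, so the maximizer is almost surely unique. For $x\in V$, let $E_x$ be the Borel set of vectors $b$ that have a unique maximizer $\hat u$ with $v(\hat u)=x$.

If $b\in E_x$, the hypothesis on $v$ shows that $b+\gamma\sigma x$ has the same unique maximizer, and this translated vector satisfies (6). Hence the sets $E_x+\gamma\sigma x\subseteq E_x$ are disjoint, and the conclusion holds on their union. Translating each set back shows that the union has probability

$$\mathbb E\exp\Big(-\gamma g^tv(\hat u)-\tfrac{\gamma^2}2\|v(\hat u)\|^2\Big)\ \ge\ 1-\gamma\,\mathbb E\max_{x\in V}g^tx-\tfrac{\gamma^2}2 .$$

The expected maximum is at most $\sqrt{2\ln|V|}$. □

In the application, $v$ lowers the responses in a thin slab around the hinge. Its linear effect is cancelled on points far from the hinge.

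**Proposition 14.** *Condition on a regular $A$. With probability at least $1-\delta/2$, on every dense root $Q_0$ the score has a unique maximizer $\hat z$, and*

$$\Phi(\hat z)-\Phi(z)\gtrsim\sqrt{\kappa/k}\ \|z-\hat z\|_\infty^{3/2}\qquad\text{for all }z\in Q_0\text{ with }\kappa\|z-\hat z\|_\infty\ge K .$$

**Proof.** Fix a dense root and a scale $r=2^{-j}\rho_0$, $j\ge0$, with $\kappa r\ge K$. There are $\lesssim1$ such pairs. For $z\in Q_0$ put

$$J^+=\{i\mid 0<A_iz\le Lr\},\qquad J^-=\{i\mid -Lr\le A_iz\le0\},\qquad J=J^+\cup J^- .$$

By (4), $J$ is disjoint from $I^+\cup I^-$. Define $w=w(z)\in\mathbb R^n$ by

$$w_i=1\quad(i\in J),\qquad w_{I^\pm}=-A_{I^\pm}\big(A_{I^\pm}^tA_{I^\pm}\big)^{-1}\sum_{i\in J^\pm}A_i^t,$$

with $w_i=0$ elsewhere. The sum of $w_iA_i$ over $P(z)$ vanishes, and so does the sum over its complement. Hence $\Pi w=w$, and for every $z'\in Q_0$,

$$w^t\Pi(Az')_+=\sum_iw_i\big[(A_iz')_+-\mathbf 1\{A_iz>0\}A_iz'\big]. \tag{7}$$

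The brackets are nonnegative. They vanish for $i\in I^\pm$ by (4), and they all vanish for $z'=z$. So (7) is nonnegative, and it is zero at $z'=z$. If $\|z'-z\|_\infty\le r$, each index with $(A_iz)(A_iz')<0$ belongs to $J$, and its bracket equals $|A_iz'|$. In that case (7) is at least $X(z,z')$.

By Lemma 10(a), $|J|\lesssim\kappa r\lesssim k$. By Lemma 10(b),

$$\|w\|^2\lesssim|J|+|J|^2/k\lesssim\kappa r .$$

Choose a positive $\Lambda\lesssim\sqrt{\kappa r}$ that bounds $\|w(z)\|$ for all $z\in Q_0$.

Apply Lemma 13 to $U=u(Q_0)$ and $v(u(z))=-w(z)/\Lambda$. This map is well defined and Borel by Lemma 11, and

$$v(u(z))^t\big(u(z)-u(z')\big)=\frac{w(z)^t\,\Pi(Az')_+}{\Lambda\,\|\Pi(Az')_+\|}\ge0 .$$

The vector $w(z)$ is constant on each face of the arrangement of the $3n$ hyperplanes $A_iz\in\{0,\pm Lr\}$. Thus $|V|=O(n^d)$. Take $\gamma$ to be a fixed power of $1/L$, so small that the failure probabilities of all pairs of a root and a scale sum to at most $1/(2L)\le\delta/2$.

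Given $z$ as in the statement, use the scale with $r/2<\|z-\hat z\|_\infty\le r$. By (6), Lemma 10(c) and Lemma 11,

$$\Phi(\hat z)-\Phi(z)\ge\frac{\gamma\sigma\,X(\hat z,z)}{\Lambda\,\|\Pi(Az)_+\|}\gtrsim\frac{\kappa r^2}{\sqrt{\kappa r}\,\sqrt k}=\sqrt{\kappa/k}\;r^{3/2}.\qquad\square$$

### 6.2. Counting the remaining cubes

Using (5), fix $c_2$ so that, for regular $A$, the inequality $n_Q>L^{c_2}$ implies $\kappa\rho\ge K$.

**Proposition 15.** *Suppose that $A$ is regular, that $\max_i\|W_i\|_1\le L$, that the conclusion of Proposition 14 holds, and that all models used are valid. Then the number of cubes of side $\rho$ remaining after step (3) is $\lesssim\min\{\rho^{-d},(n\rho)^{d/3}\}$ with linear models, and $\lesssim1$ with fitted models.*

**Proof.** Step (3) is reached only if $n\rho>1$ and $\kappa\rho\ge K$. In particular, the root is dense. Let $\chi=1$ for linear models and $\chi=1/2$ for fitted models. By (5), all tolerances at this level satisfy

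$$\eta_Q\lesssim\rho(\kappa\rho)^\chi\lesssim\rho k .$$

The list has at most $\rho^{-d}$ cubes, which proves the claim when $\rho$ exceeds a fixed power of $1/L$. One may therefore assume that $2\eta_Q\le k/K'$ for all $Q\in\mathscr L$. By validity and Lemma 11, both bounds of each cube then lie within $\varepsilon$ of $\max_Q\Phi$, for a common

$$\varepsilon\lesssim\rho(\kappa\rho)^\chi/\sqrt k .$$

A cube containing $\hat z$ is never deleted, so the largest lower bound is at least $\Phi(\hat z)-\varepsilon$. Each remaining cube thus contains a point $z$ with $\Phi(z)\ge\Phi(\hat z)-2\varepsilon$.

Put $r=\|z-\hat z\|_\infty$. Either $r<K/\kappa\le\rho$, or Proposition 14 gives $\sqrt\kappa\,r^{3/2}\lesssim\rho(\kappa\rho)^\chi$. In both cases

$$r/\rho\lesssim(\kappa\rho)^{(2\chi-1)/3}.$$

Hence $\lesssim(\kappa\rho)^{d(2\chi-1)/3}$ cubes remain. The claim follows from $\kappa\lesssim n$. □

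**Proof of Theorem 7.** The unconditional correctness in (a) follows from Theorem 4 and Lemma 8. If $n<n_0$ or $L>n$, Theorem 4 already gives the stated operation counts.

Otherwise, the high-probability events of Section 5 fail with total probability at most $n^{-2}\le\delta/2$. Together with Proposition 14, this shows that the hypotheses of Proposition 15 hold with probability at least $1-\delta$. Assume that they hold. The output is then optimal by Lemma 8.

There are $\lesssim1$ roots, each with $O(\log n)$ levels, and the work on a root cube itself is $\lesssim n$. By (5), every cube passed to Proposition 3 has $n_Q\lesssim1$, so that call costs $\lesssim1$. Charge the work on every other cube to its parent, which remained after step (3). By Section 4.2 and (5), a parent of side $\rho>1/n$ is charged $\lesssim n\rho$ operations with linear models, and $\lesssim n$ with fitted models.

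With fitted models each level therefore costs $\lesssim n$, which proves (b). With linear models a level costs

$$\lesssim\min\{n\rho^{1-d},\ (n\rho)^{1+d/3}\}\le n^{(d+3)/4}=n^{(m+2)/4}.$$

Here the first term is used for $\rho\ge n^{-1/4}$, and the second for $\rho\le n^{-1/4}$.

Finally, the argument for linear models does not use Lemma 12. It needs only two facts about the responses: that $\max_i\|W_i\|_1\le L$ w.h.p., and that, given $A$, the vector $b$ is Gaussian with covariance $\sigma^2I$. Both hold when the $b_i^0\in[-1,1]$ depend on $A$. □

## 7. Conclusion and future work

In fixed dimension, least-squares hinge fitting can be solved exactly in $O(n^{m-1}+n\log n)$ operations. On smoothed samples with constant $\sigma$ and $\delta$, and up to logarithmic factors, the exponent of $n$ falls to $(m+2)/4$ with guaranteed optimality. It falls to $1$ if a probability $\delta$ of a suboptimal answer is accepted. The two exponents differ because the points in $C(Q)$ contribute an error of order $\rho\,n_Q$ by the triangle inequality, while their random fluctuation is only of order $\rho\sqrt{n_Q}$.

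The results are asymptotic. The power of $L$ depends on $m$ and has not been optimized, and no experiments are reported. The smoothed bounds hold with probability $1-\delta$ and are not bounds on the expected time. It remains open whether an algorithm that is exact on every input can run in near-linear smoothed time for every fixed $m$. Extensions to the $l_1$ error and to maxima of more than two affine functions are also open.
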